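# Simplicity Bias Beyond Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah et al. (2020) observed that a neural network offered several fully predictive features uses the simplest one and discards the rest, even when the simplest one is nonlinear. Morwani et al. (2023) formalized this as low dimensional simplicity bias, and proved it when the simplest feature is a linearly separable coordinate.

We prove it for nonlinear features. We study max-margin one hidden layer ReLU networks on conditionally independent features and show the following. (i) Any scalar feature of margin $m$ forces *exactly zero* weight on any number of competing features, of any dimensions, whose nonlinear margins are below $m^2/10$. The exponent $2$ is optimal. (ii) We characterize the features of arbitrary dimension that have such a threshold, and almost every finite dataset is one of them. (iii) With unpenalized biases, a $k$-slab feature suppresses any number of features with more slabs and no wider gaps. As a consequence, the OrthoP ensemble, combined by majority vote, is within a factor $\sqrt2$ of optimal robustness on features with distinct slab counts. (iv) At every depth, suppression is exact for two families of slab competitors and approximate for all weak scalar competitors.

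## 1 Introduction

A classifier that relies on one cue fails as soon as that cue changes. Shah et al. (2020) found that neural networks rely on one cue even when many are available, a behavior known as extreme *simplicity bias* (SB). Their slab datasets show it clearly. Along a $k$-slab coordinate the label alternates over $k$ intervals, so each such coordinate determines the label. Given one 5-slab coordinate and 249 7-slab coordinates, a trained network uses the first and is invariant to all the others.

Morwani et al. (2023) gave this behavior a definition and proved it for max-margin networks. In their theorem the winning feature is a linearly separable coordinate, and the proof depends on knowing the resulting two-neuron solution. So it does not explain why five slabs beat seven. It also does not cover features that are whole blocks of coordinates, where no formula for the solution is available.

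Comparing margins is not enough to settle these cases, for two reasons. Many weak features may together be stronger than one good feature. Also, moving weight $t$ onto a new feature costs only $O(t^2)$ in norm, so any gain of order $t$ makes the network use it. We show that both effects occur, and we determine when they do not.

**Contributions:** We use the exact form of the definition of Morwani et al.

**Definition 1.1 (LD-SB).** A model $f$ has *low dimensional simplicity bias* if there is a low rank orthogonal projection $P$ such that

- $f(Px+P_\perp x')=f(x)$ for all $x,x'$, where $P_\perp=I-P$, and
- the label can still be predicted perfectly from $P_\perp x$.

Our main result, Theorem 4.2, proves LD-SB without computing the solution. It uses one number for each competing feature: its margin when affine functions are supplied for free. If these numbers are below a threshold set by the simplest feature, every competitor receives zero weight. The threshold does not depend on the number, dimensions or shapes of the competitors. A test with two extra coordinates decides whether a feature has such a threshold. All scalar features pass it, as do all finite datasets in general position.

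For slab features, one extra slab already suffices (Theorem 4.5). This proves the max-margin form of the experiment above. Theorem 4.6 treats deeper networks. Proposition 5.1 gives a robustness guarantee for OrthoP, the ensemble method of Morwani et al.

**Why max-margin classifiers?** They are the limits of gradient flow on wide networks, under the convergence hypotheses of Chizat and Bach (2020). They are also the classifiers with the smallest weights, which weight decay favors. Our theorems concern these classifiers directly and make no assumption on training dynamics.

**Paper organization:** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results on LD-SB, Section 5 applies them to OrthoP, and Section 6 describes what remains open. Proofs are in Appendix A.

## 2 Related Work

**Simplicity bias:** The closest work is Morwani et al. (2023). We take from it the data model and the idea of a dual certificate in product form. Shah et al. (2020) analyze a few gradient steps with one linear and one 3-slab coordinate, and study nonlinear winners experimentally. Lyu et al. (2021) obtain linear classifiers on symmetric, linearly separable data. LaBonte and Muthukumar (2026) prove that SGD prefers a linear shortcut to XOR. The winner is linear in all of these theorems. Tsoy and Konstantinov (2024) study SB beyond linearly separable data through the dynamics from small initialization. We know of no earlier theorem in which a general nonlinear feature exactly suppresses arbitrarily many predictive ones.

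**Minimum norm networks:** The univariate problem is well understood, for regression (Savarese et al., 2019) and for classification (Drabik et al., 2026). We claim no novelty for the one-feature case of Theorem 4.5. Our measure of a competitor is its margin in the $\mathcal R$-norm of Ongie et al. (2020). Ardeshir et al. (2023) show that minimizers of this norm can use many directions even when one direction fits the data.

**Irrelevant inputs:** Tsikouras et al. (2025) show that weight decay and a trainable bias remove Gaussian input directions that are independent of the label, at any depth. Our proof for deep networks also absorbs inputs into the bias. The features we remove each determine the label.

**Convex order:** Lemma A.4 combines the classical least upper bound in convex order with Strassen's theorem. For its connection with Zolotarev and Wasserstein distances, see Rio (2009), Bołbotowski (2025), and Bołbotowski and Bouchitté (2025).

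## 3 Preliminaries

### 3.1 Basic notions

Labels are $y\in\{\pm1\}$. The two classes of a distribution $\mathcal D$ have nonempty, compact, disjoint supports. The margin of a function $f$ is the minimum of $yf(x)$ over the support of $\mathcal D$.

**Notation.** Let $\phi(t)=\max(t,0)$. For $\theta=(w,b)$ write $\theta(x)=\langle w,x\rangle+b$. Fix $\beta\in\{0,1\}$ and put
$$N(\theta)=\sqrt{\|w\|^2+\beta b^2}.$$
Thus $\beta=1$ penalizes biases and $\beta=0$ leaves them free. Results hold for both values unless one is specified.

### 3.2 Infinite width case

A network is a function
$$f(x)=(1-\beta)a_0+\int\phi(\theta(x))\,d\mu(\theta),$$
where $a_0\in\mathbb R$ and $\mu$ is a compactly supported signed measure on $\{N=1\}$. Its *cost* is the total mass of $|\mu|$. A *max-margin classifier* maximizes the margin among networks of cost at most $1$.

For $\beta=1$ this is the problem studied by Morwani et al., up to a factor $2$. For distributions of bounded density, Chizat and Bach (2020, Theorem 5) show that rich regime gradient flow reaches a solution, under their convergence and regularity hypotheses. For $\beta=0$ the problem is equivalent to minimizing the sum of squared weights subject to $yf(x)\ge1$.

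Networks of cost at most $1$ are $1$-Lipschitz. The maximum margin $M$ is positive by universal approximation, and is attained by weak compactness. For $\beta=0$ one first clips the biases to the radius of the data, which changes $f$ on the data only by a constant.

We use the following standard duality, as in Chizat and Bach (2020).

**Lemma 3.1.** There is a probability measure $\lambda$ on the support of $\mathcal D$ such that
$$\Big|\int y\,\phi(\theta(x))\,d\lambda\Big|\le M\,N(\theta)\quad\text{for all }\theta .$$

This is the minimax theorem (Sion, 1958) for the bilinear form $\int yf\,d\lambda$, with $f$ ranging over a convex set and $\lambda$ over a weakly compact convex set. We call $\lambda$ a *dual solution*. For $\beta=0$, taking $w=0$ gives $\int y\,d\lambda=0$.

## 4 Characterization of SB for nonlinear features

### 4.1 Dataset

We use the independent features model (IFM) and allow features to be vectors. The input is $x=(x_1,\dots,x_d)$, with $x_i\in\mathbb R^{n_i}$ independent given $y$. The support $A_i^y$ of $x_i$ given $y$ is compact, and $A_i^+\cap A_i^-=\emptyset$. So class $y$ has support $\prod_iA_i^y$, and every feature determines the label. In Sections 4.2 and 4.4, each feature lies in the ball of radius $1/2$ about the origin.

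Let $m$ be the maximum margin on feature 1 alone. Then
$$2m\le\operatorname{dist}(A_1^+,A_1^-)\le1 .$$
We call features $2,\dots,d$ *competitors*. Write the weights of a neuron as $w=(w_1,v)$, with $v=(v_2,\dots,v_d)$. A network *ignores* the competitors if $v=0$ for $|\mu|$-almost every neuron. It then has LD-SB, with $P$ the projection onto feature 1.

A *witness* for feature $i$ is a pair of random vectors $X_i^\pm\in A_i^\pm$ with equal means. When $\beta=1$ we require this mean to be zero, since an off-center feature could act as a cheap bias. The *nonlinear margin* of feature $i$ is
$$\varepsilon_i=\min_{\text{witnesses}}\ \frac12\sup_{\|u\|=1,\ b\in\mathbb R}\big|\mathbb E\phi(\langle u,X_i^+\rangle+b)-\mathbb E\phi(\langle u,X_i^-\rangle+b)\big|,$$
and $\varepsilon_i=\infty$ if there is no witness. Set $\varepsilon=\max_{i\ge2}\varepsilon_i$. Linearly separable features have no witness. They must be excluded, because $d$ copies of one can have margin of order $\sqrt d$.

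Call a feature *symmetric* if $A_i^y=-A_i^y$ for both labels.

**Lemma 4.1.** For $\beta=0$, $\varepsilon_i$ is the maximum margin on feature $i$ when an affine function may be added at no cost. For a symmetric feature, $\varepsilon_i$ does not depend on $\beta$ and equals its ordinary maximum margin for $\beta=0$.

Finally, the *probes* of size $\rho\in(0,1/2]$ are two scalar features $p_+$ and $p_-$. The probe $p_s$ takes the values $\pm\rho$ when $y=s$, and is $0$ otherwise. Feature 1 is *$\rho$-stable* if appending these two probes does not increase its maximum margin.

### 4.2 Main result

A finite set is in *general position* if every hyperplane that does not contain the whole set meets it in affinely independent points. An i.i.d. sample from a density has this property almost surely.

**Theorem 4.2.** For any number of competitors, of any dimensions, the following hold.

**(a)** If feature 1 is scalar and $\varepsilon<m^2/10$, then every max-margin classifier ignores the competitors.

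**(b)** If feature 1 is a finite set in general position, with arbitrary labels, there is $\varepsilon_0>0$ depending only on feature 1 such that the same conclusion holds whenever $\varepsilon<\varepsilon_0$.

**(c)** For an arbitrary feature 1, such an $\varepsilon_0$ exists if and only if feature 1 is $\rho$-stable for some $\rho$. In that case one can take $\varepsilon_0=3\rho^2/32$.

**(d)** For an arbitrary feature 1, every max-margin classifier satisfies
$$\int\|v\|^2\,d|\mu|\le 8\varepsilon/m^2 .$$

The discarded features can be far more robust than the winner. If each competitor separates the classes by distance $g$, together they separate them by $g\sqrt{d-1}$. None of the thresholds above involves $d$.

Shah et al. measure the complexity of a scalar feature by how often its label alternates. In those terms, part (a) needs no information about where the alternations occur.

**Corollary 4.3.** Let all features be scalar, with symmetric competitors if $\beta=1$. Suppose every competitor contains at least $2+2/m$ points whose labels alternate from left to right. Then every max-margin classifier ignores the competitors.

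The next result shows that both obstacles from the introduction are real.

**Proposition 4.4.**

**(a)** For every $\gamma\in(0,1/100]$ there is an IFM dataset with $x_1=\gamma y$ and $\varepsilon\le5000\,m^2$ on which flipping the sign of $x_1$ changes no prediction of any max-margin classifier.

**(b)** For $\beta=0$, there is a feature with seven points in $\mathbb R^2$ that is not $\rho$-stable for any $\rho$.

In part (a), a *linear* feature with margin of order $\gamma$ loses to many nonlinear features, each with margin $O(\gamma^2)$. So the threshold in Theorem 4.2(a) is optimal up to a constant. Part (b) shows that general position cannot be dropped from Theorem 4.2(b).

### 4.3 Slab features

A *$k$-slab feature with half-gap $\gamma$* consists of $k\ge2$ closed intervals with alternating labels. Consecutive intervals are separated by gaps of length $2\gamma$, whose midpoints are equally spaced. Put $\kappa_2=1$, and $\kappa_k=2k-4$ for $k\ge3$.

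**Theorem 4.5.** Let $\beta=0$. Suppose feature 1 has $k$ slabs and half-gap $\gamma$, and each competitor has $k_i>k$ slabs and half-gap $\gamma_i\le\gamma$. Then the maximum margin is $\gamma/\kappa_k$, and every max-margin classifier ignores the competitors.

Locations and slab widths may differ between features. The theorem covers the LMS-$k$ and MS-(5,7) constructions of Shah et al., with any common gap width and in every dimension.

### 4.4 Deeper networks

Fix a fully connected ReLU architecture of any depth and any widths. Biases are free, and each weight matrix has Frobenius norm at most $1$. By homogeneity, maximizing the margin in this class is equivalent to minimizing the sum of squared weights subject to $yf(x)\ge1$.

Write the first layer matrix as $[U,V]$, where $U$ acts on feature 1 and $V$ on the competitors. Assume that the best margin $m'$ of this architecture on feature 1 alone is positive.

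For $\tau\in(0,1)$, the *$\tau$-wave* gives label $(-1)^j$ to the interval $[j-\tau/2,\,j+\tau/2]$, for each $j\in\mathbb Z$. A *$(k,\tau)$-feature* consists of $k$ consecutive intervals of this wave, rescaled to span $[-1/2,1/2]$.

**Theorem 4.6.** Every margin maximizer in this architecture satisfies the following.

**(a)** If feature 1 is a $(k,\tau)$-feature and the competitors are $(k_i,\tau)$-features with $k_i>k$, then $V=0$.

**(b)** Suppose feature 1 is finite and its points are linearly independent over $\mathbb Q$. There is $k_0$, depending only on feature 1 and $\tau$, such that $V=0$ whenever the competitors are $(k_i,\tau)$-features with $k_i>k_0$.

**(c)** For an arbitrary feature 1 and arbitrary scalar competitors, $\|V\|_F^2\le8\varepsilon/m'^2$, with $\varepsilon$ computed for $\beta=0$.

The hypothesis of (b) holds for almost every finite dataset. None of the constants depends on depth, width or $d$.

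## 5 Training diverse classifiers using OrthoP

OrthoP trains a model, projects the inputs orthogonally to its first layer weights, and trains again. Morwani et al. show that the second model avoids the linear coordinate, and measure the gain in robustness experimentally. Identifying the later models requires comparing nonlinear features, which Theorem 4.5 allows. We combine the models by majority vote, whereas they average logits.

**Proposition 5.1.** Let $\beta=0$. Consider slab features with common half-gap $\gamma$ and slab counts $3\le k_1<\dots<k_d$. Run OrthoP for $T\le d$ rounds, choosing any max-margin classifier in each round. Then model $t$ uses only feature $t$. The majority vote is correct on the whole support under every perturbation of Euclidean norm less than $\gamma\sqrt{T/2}$.

In comparison, any vote or average of max-margin classifiers for the original data has robust radius $\gamma$. The two classes are at distance $2\gamma\sqrt d$, so no classifier has robust radius above $\gamma\sqrt d$. With $T=d$, OrthoP is therefore optimal up to a factor $\sqrt2$.

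## 6 Discussion

Extreme SB in max-margin networks does not require a linear feature. Any stable feature suppresses all sufficiently weak nonlinear competitors, however many there are.

Several questions remain open. Like Morwani et al., we optimize over the full product support, and the link to gradient flow is conditional. Our constants are not tuned to recover their theorem for a linear coordinate. Theorems 4.5 and 4.6 use unpenalized biases. For deep networks with general scalar competitors we prove only approximate suppression, and we do not know whether Theorem 4.2(a) has an exact analogue at every depth.

## A Proofs

### A.1 Main result

In this subsection $\theta=(w_1,b)$ acts on feature 1. A neuron on the full input is a pair $(\theta,v)$ with $N(\theta)^2+\|v\|^2=1$.

Let $\lambda$ be a probability measure on the labeled support of feature 1. Write $\lambda_+$ and $\lambda_-$ for its restrictions to the two classes, and put
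$$h(\theta)=\int y\,\phi(\theta(x))\,d\lambda .$$
Call $\lambda$ *$K$-smooth* if, for both signs $s$, every $\theta$, and every bounded real random variable $\xi$ of mean zero,
$$\int\mathbb E\phi(\theta(x)+\xi)\,d\lambda_s-\int\phi(\theta(x))\,d\lambda_{-s}\le m\sqrt{N(\theta)^2+K\,\mathbb E\xi^2}.\tag{1}$$
Taking $\xi=0$ shows that such a $\lambda$ is a dual solution for feature 1.

Parts (a)–(c) of Theorem 4.2 follow from the next statement.

**Theorem A.1.** If feature 1 has a $K$-smooth dual solution and $\varepsilon<3/(16K)$, then every max-margin classifier ignores the competitors.

*Proof of Theorem A.1 and Theorem 4.2(d).* We extend a dual solution for feature 1 to the full input. We then show that all the competitors together help a neuron no more than a small mean-zero noise on one class would.

**The certificate.** Let $\lambda$ be a dual solution for feature 1, and fix optimal witnesses. Draw $(x_1,y)\sim\lambda$, and then draw each $x_i$, $i\ge2$, independently with the law of $X_i^y$. The resulting point lies in the support of $\mathcal D$. Define
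$$H(\theta,v)=\mathbb E\Big[y\,\phi\Big(\theta(x_1)+\sum_{i\ge2}\langle v_i,x_i\rangle\Big)\Big].$$
A max-margin classifier has margin at least $m$. The term $(1-\beta)a_0$ contributes nothing to $\mathbb E[yf]$, because $\mathbb Ey=0$ when $\beta=0$. Hence
$$m\le\mathbb E[yf(x)]\le\int|H|\,d|\mu|.\tag{2}$$

**Reduction to noise.** Fix a neuron and a sign $s$. Put $S_i=\langle v_i,X_i^s\rangle$ and $T_i=\langle v_i,X_i^{-s}\rangle$. These have equal means and lie in a common interval of length $\|v_i\|$. Moreover,
$$|\mathbb E\phi(S_i-t)-\mathbb E\phi(T_i-t)|\le2\varepsilon\|v_i\|\quad\text{for all }t.$$
Take the triples $(S_i,T_i,Z_i)$ from Lemma A.4, independently over $i$. Let $S,T,Z$ be their sums and let $\xi=Z-T$. By independence,
$$\mathbb E[Z\mid S]=S,\qquad\mathbb E[\xi\mid T]=0,\qquad\mathbb E\xi^2\le4\varepsilon\|v\|^2.\tag{3}$$

Set $\theta_T=(w_1,b+T)$. Jensen's inequality gives $\mathbb E\phi(a+S)\le\mathbb E\phi(a+Z)$ for every $a$, so
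$$sH(\theta,v)\le\mathbb E\Big[\int\phi(\theta_T(x)+\xi)\,d\lambda_s-\int\phi(\theta_T(x))\,d\lambda_{-s}\Big].\tag{4}$$
We also have
$$\mathbb EN(\theta_T)^2\le N(\theta)^2+\tfrac14\|v\|^2=1-\tfrac34\|v\|^2.\tag{5}$$
For $\beta=0$ this holds because $N(\theta_T)=N(\theta)$. For $\beta=1$ it holds because the $T_i$ are independent, centered and bounded by $\|v_i\|/2$.

**Exact suppression.** Suppose $\lambda$ is $K$-smooth. Apply (1) in (4), conditionally on $T$. Concavity of the square root, together with (3) and (5), gives
$$|H(\theta,v)|\le m\sqrt{1-\big(\tfrac34-4K\varepsilon\big)\|v\|^2}.$$
If $\varepsilon<3/(16K)$, the right side is at most $m$, and is strictly smaller when $v\ne0$. So (2) forces $v=0$ almost everywhere. This proves Theorem A.1.

**Approximate suppression.** For any dual solution, use the bound
$$\mathbb E[\phi(a+\xi)\mid T]\le\phi(a)+\tfrac12\mathbb E\big[|\xi|\ \big|\ T\big],$$
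valid when $a$ is a function of $T$. Then (3)–(5) give
$$|H(\theta,v)|\le m\,\mathbb EN(\theta_T)+\sqrt\varepsilon\,\|v\|\le m-\tfrac38m\|v\|^2+\sqrt\varepsilon\,\|v\|.$$
Let $I=\int\|v\|^2d|\mu|$. By (2) and Cauchy–Schwarz, $\frac38mI\le\sqrt{\varepsilon I}$. Thus $I\le64\varepsilon/(9m^2)\le8\varepsilon/m^2$, which is part (d). ∎

It remains to find smooth dual solutions. The next lemma shows that it is enough for no nearly optimal neuron to have its kink close to both classes.

**Lemma A.2.** Let $\lambda$ be a dual solution for feature 1, and let $0<c\le m$. Suppose every $\theta$ satisfies at least one of the following:

1. $|\theta(x)|\ge cN(\theta)$ on the support of $\lambda_+$;
2. $|\theta(x)|\ge cN(\theta)$ on the support of $\lambda_-$;
3. $|h(\theta)|\le(m-c)N(\theta)$.

Then $\lambda$ is $K$-smooth with $K=3/(2cm)$.

*Proof.* By symmetry take $s=+1$. Write $N=N(\theta)$ and $q^2=\mathbb E\xi^2$, and let $L$ be the left side of (1). Since $\mathbb E\xi=0$,
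$$\mathbb E\phi(a+\xi)-\phi(a)=\mathbb E\phi\big(-\operatorname{sign}(a)\,\xi-|a|\big)\le\min\Big\{\frac q2,\frac{q^2}{4|a|}\Big\},\tag{6}$$
with the convention $\operatorname{sign}(0)=1$. The second bound uses $\phi(t-|a|)\le t^2/(4|a|)$.

Let $J_\pm$ be the integral against $\lambda_\pm$ of the left side of (6) at $a=\theta(x)$. Then $0\le J_\pm\le q/2$, and
$$L=h(\theta)+J_+=\mathbb E\,h(w_1,b+\xi)+J_- .$$

*Cases 1 and 2.* Use the first expression for $L$ in case 1 and the second in case 2. Either way, $L\le m\sqrt{N^2+q^2}+J$, where $J\le q/2$ and, by (6), $NJ\le q^2/(4c)$. The square of this upper bound is at most
$$m^2(N^2+q^2)+2m(N+q)J+J^2\le m^2N^2+q^2\Big(\big(m+\tfrac12\big)^2+\frac m{2c}\Big)\le m^2N^2+\frac{3m}{2c}q^2 .$$
The last step uses $c\le m\le1/2$.

*Case 3.* Here $L\le(m-c)N+c\cdot\frac q{2c}$. By Cauchy–Schwarz, the square of this bound is at most
$$m\Big((m-c)N^2+\frac{q^2}{4c}\Big)\le m^2N^2+\frac{m}{4c}q^2 .$$

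In every case (1) holds with $K=3/(2cm)$. ∎

*Proof of Theorem 4.2(a).* Take any dual solution and $c=4m/5$. Suppose conditions 1 and 2 both fail for some $\theta$. Then there are $x\in A_1^+$ and $x'\in A_1^-$ with $|\theta(x)|,|\theta(x')|<cN(\theta)$. Since $|x-x'|\ge2m$ and $|x|+|x'|\le1$,
$$|w_1|=\frac{|\theta(x)-\theta(x')|}{|x-x'|}<\frac45N(\theta),\qquad |b|=\frac{|x\theta(x')-x'\theta(x)|}{|x-x'|}\le\frac25N(\theta).$$
This gives $N(\theta)^2<\frac45N(\theta)^2$, which is impossible. So Lemma A.2 applies with $K=15/(8m^2)$, and $3/(16K)=m^2/10$. ∎

*Proof of Theorem 4.2(b).* Take any dual solution.

**Claim A.3.** If $N(\theta)=1$ and $sh(\theta)=m$, then $\theta$ vanishes at no support point of $\lambda_s$.

To see this, suppose $\theta$ vanishes at such a point $x_0$. It does not vanish on the whole feature, because $h(\theta)\ne0$. So the points where it vanishes are affinely independent. Choose an affine function $\theta'$ equal to $1$ at $x_0$ and to $0$ at the rest of these points. For small $t>0$,
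$$m+\frac t2\lambda_s(\{x_0\})=s\,\frac{h(\theta+t\theta')+h(\theta-t\theta')}2\le m\sqrt{1+t^2N(\theta')^2}.$$
The inequality follows from Lemma 3.1 and the parallelogram law. It fails for small $t$, which proves the claim.

Now consider the continuous function
$$\max\Big\{\min_{\operatorname{supp}\lambda_+}|\theta(x)|,\ \min_{\operatorname{supp}\lambda_-}|\theta(x)|,\ m-|h(\theta)|\Big\}$$
on $\{N=1\}$. It is positive by the claim. For $\beta=1$ its domain is compact, and for $\beta=0$ it tends to infinity with $|b|$. So it is bounded below by some $c\in(0,m]$. By homogeneity the hypothesis of Lemma A.2 holds, the case $N(\theta)=0$ being trivial. Theorem A.1 gives $\varepsilon_0=cm/8$. ∎

*Proof of Theorem 4.2(c).* Each probe has nonlinear margin $\rho/4$. If a threshold $\varepsilon_0$ exists, then probes with $\rho<4\varepsilon_0$ are ignored, so feature 1 is $\rho$-stable.

Conversely, suppose feature 1 together with the probes has maximum margin $m$. Take a dual solution for this enlarged dataset and average it over the sign changes of $p_+$ and $p_-$. The result is still a dual solution. Let $\lambda$ be its marginal on $(x_1,y)$. Apply the inequality of Lemma 3.1 to $\theta$ extended by weight $t/\rho$ on $p_s$. This gives
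$$\int\frac{\phi(\theta(x)+t)+\phi(\theta(x)-t)}2\,d\lambda_s-\int\phi(\theta(x))\,d\lambda_{-s}\le m\sqrt{N(\theta)^2+t^2/\rho^2}.$$
Given $\xi$ of mean zero, let $\xi'$ be an independent copy, and average over $t=\xi-\xi'$. This variable is symmetric, has second moment $2\mathbb E\xi^2$, and satisfies $\mathbb E\phi(a+\xi)\le\mathbb E\phi(a+t)$. So (1) holds with $K=2/\rho^2$, and Theorem A.1 gives $\varepsilon_0=3\rho^2/32$. ∎

#### A.1.1 Auxiliary lemmas

**Lemma A.4.** Let $S$ and $T$ have equal means and lie in an interval of length $r$. Suppose $|\mathbb E\phi(S-t)-\mathbb E\phi(T-t)|\le\delta$ for all $t$. Then they can be coupled with a variable $Z$ in the same interval so that
$$\mathbb E[Z\mid S]=S,\qquad\mathbb E[Z\mid T]=T,\qquad\mathbb E(Z-S)^2+\mathbb E(Z-T)^2\le2r\delta .$$

*Proof.* Write $\pi_X(t)=\mathbb E\phi(X-t)$ and let $\pi=\max(\pi_S,\pi_T)$. This function is convex, equals $\mathbb ES-t$ to the left of the interval, and vanishes to its right. So $\pi''$ is the law of a variable $Z$ in the interval, with $\pi_Z=\pi$ and $\mathbb EZ=\mathbb ES$.

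Every continuous convex function on the interval is a uniform limit of affine functions plus nonnegative combinations of the functions $\phi(\cdot-t)$. Hence $\mathbb E\psi(S)\le\mathbb E\psi(Z)$ for all such $\psi$. By Strassen (1965), this is equivalent to the existence of a coupling with $\mathbb E[Z\mid S]=S$. The same holds for $T$, and we glue the two couplings along $Z$.

Finally,
$$\mathbb E(Z-S)^2=\mathbb EZ^2-\mathbb ES^2=2\int(\pi-\pi_S)\,dt,$$
and likewise for $T$. The sum is $2\int|\pi_S-\pi_T|\,dt\le2r\delta$. ∎

*Proof of Lemma 4.1.* Apply the minimax theorem to networks with a free affine part. A measure $\lambda$ has finite dual value exactly when $\int y\,d\lambda=0$ and $\int yx\,d\lambda=0$. This says that its classes have mass $1/2$ each and form a witness. Its value is then the expression defining $\varepsilon_i$.

For the ordinary margin with $\beta=0$, only equal class masses are required. If the feature is symmetric, averaging $\lambda$ with its reflection makes both class means zero and does not increase its value. So the constraints on the means do not change the minimum. ∎

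*Proof of Corollary 4.3.* Consider $\ell$ alternating points of a competitor, with consecutive distances $g_1,\dots,g_{\ell-1}$. These distances sum to at most $1$. Suppose a network of cost at most $1$ for $\beta=0$, plus an affine function, has margin $M>0$ on these points. Its consecutive secant slopes alternate in sign and have sizes at least $2M/g_j$.

The secant slopes of a single neuron are monotone, with total variation at most $1$. Therefore, by Cauchy–Schwarz,
$$1\ge2M\sum_{j=1}^{\ell-2}\Big(\frac1{g_j}+\frac1{g_{j+1}}\Big)\ge4M(\ell-2)^2 .$$
Lemma 4.1 gives $\varepsilon\le m^2/16$, and Theorem 4.2(a) applies. ∎

#### A.1.2 Proof of Proposition 4.4

**(a)** Put $\eta=(50\gamma)^2\le1/4$, and take $n\ge1/\eta$ competitors $z=(z_1,\dots,z_n)$. Each has support $\{-1/2,\eta\}$ on the positive class and $\{0\}$ on the negative class. The centered witness gives $\varepsilon\le\eta/2$. The network $(\phi(x_1)-\phi(-x_1))/2$ shows that $m\ge\gamma/2$. Hence $\varepsilon\le5000m^2$.

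With $\sigma$ uniform on $\{\pm1\}^n$, define the network
$$f_0(z)=\frac15\,\phi\Big(\frac{\sum_iz_i}{\sqrt n}\Big)+\frac45\,\mathbb E_\sigma\,\phi\Big(\frac{\langle\sigma,z\rangle}{\sqrt n}\Big).$$
It has cost at most $1$ and vanishes on the negative class. For a positive point, let $j$ be the number of coordinates equal to $-1/2$.

- If $j\le\eta n/2$, then $\sum_iz_i\ge\eta n-j\ge\eta n/2$. So the first term is at least $\sqrt\eta/10$.
- If $j>\eta n/2$, then $\|z\|\ge\sqrt{\eta n/8}$. Khinchin's inequality $\mathbb E|\langle\sigma,z\rangle|\ge\|z\|/\sqrt2$ (Szarek, 1976) makes the second term at least $\sqrt\eta/10$.

Thus $f_0-\sqrt\eta/20$ has margin at least $\sqrt\eta/20$ and cost at most $21/20$. The maximum margin is therefore at least $\sqrt\eta/21>2\gamma$. Flipping $x_1$ changes a $1$-Lipschitz function by at most $2\gamma$, so it changes no prediction.

**(b)** For $\beta=0$, margins scale linearly with the data, so we may disregard the radius normalization. In coordinates $(u_1,u_2)$, label $(0,0)$ and the four points $(\pm1,\pm1)$ positive. Label $(0,\pm1)$ negative. Define
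$$\Lambda f=\frac12\sum_{s=\pm1}\big[f(1,s)-2f(0,s)+f(-1,s)\big]-\big[f(0,1)-2f(0,0)+f(0,-1)\big].$$
A function of margin $M$ has $\Lambda f\ge8M$. Constants have $\Lambda f=0$. For a single neuron each bracket lies in $[0,1]$, so $|\Lambda f|\le1$. Hence $m\le1/8$.

Now append the probes and consider, for small $t>0$,
$$f=|u_1+tp_+|+|u_1-tp_+|-(2-2t\rho)|u_2|+1-2t\rho .$$
This function equals $y$ at every data point. Its cost is at most $4\sqrt{1+t^2}+4-4t\rho$, which is less than $8$. So the margin increases for every $\rho>0$. ∎

### A.2 Slab features

*Proof of Theorem 4.5.* The certificate here moves all features through their gaps together, each in a random direction.

**Upper bound.** After exchanging the labels if necessary, the leftmost slab of feature 1 is negative. Set $\sigma_1=1$ and $\gamma_1=\gamma$, and choose $\sigma_2,\dots,\sigma_d$ independently and uniformly from $\{\pm1\}$.

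Since $k_i>k$, feature $i$ contains $k$ consecutive slabs that begin with a negative slab when read in direction $\sigma_i$. For $1\le j\le k-1$, let $c_j\in\mathbb R^d$ list the midpoints of the $j$-th gaps of these runs. The vector $c_j$ is an affine function of $j$.

Put $\delta=(\sigma_i\gamma_i)_i$. The points $c_j-\delta$ and $c_j+\delta$ lie in the support, with labels $(-1)^j$ and $(-1)^{j+1}$. Define $\Delta_jf=f(c_j+\delta)-f(c_j-\delta)$, and
$$\Lambda_\sigma f=\begin{cases}\Delta_1f,&k=2,\\[2pt] \sum_{j=1}^{k-2}(-1)^{j+1}(\Delta_jf-\Delta_{j+1}f),&k\ge3.\end{cases}$$
If $f$ has margin $M$, then $\Lambda_\sigma f\ge2\kappa_kM$.

For a single neuron, $\Delta_j=\psi(\langle w,c_j\rangle+b)$, where
$$\psi(t)=\phi(t+\langle w,\delta\rangle)-\phi(t-\langle w,\delta\rangle).$$
The function $\psi$ is monotone, with values between $0$ and $2\langle w,\delta\rangle$. Its arguments form an arithmetic progression. So the sequence $\Delta_j$ is monotone, and the neuron satisfies $|\Lambda_\sigma|\le2|\langle w,\delta\rangle|$. Averaging over $\sigma$ gives
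$$\kappa_kM\le\int\mathbb E_\sigma|\langle w,\delta\rangle|\,d|\mu|\le\int\Big(\sum_i\gamma_i^2w_i^2\Big)^{1/2}d|\mu|\le\gamma.\tag{7}$$

**Attainment.** On feature 1, take the piecewise linear function with slopes $+1,-1,+1,\dots$ that vanishes at the gap midpoints. Its kinks $t_1,\dots,t_{k-2}$ are the centers of the interior slabs, and its margin is $\gamma$.

For $k=2$, it agrees on the data with one neuron plus a constant. For odd $k$, it is $\sum_j(-1)^j|x_1-t_j|$ plus a constant. For even $k\ge4$, replace the first term of this sum by $-2\phi(t_1-x_1)$. The cost is $\kappa_k$ in each case, so the maximum margin is $\gamma/\kappa_k$.

**Only feature 1 is used.** A max-margin classifier gives equality throughout (7). So for $|\mu|$-almost every neuron, $\langle w,\delta\rangle^2$ does not depend on $\sigma$. Its nonconstant Walsh coefficients are $2\gamma_i\gamma_jw_iw_j$ for $i<j$. Hence $w$ has only one nonzero coordinate.

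Thus $f=a_0+\sum_if_i(x_i)$, where $f_i$ has cost $\alpha_i$ and $\sum_i\alpha_i\le1$. Write $k_1=k$. Using the product form of the support, and then (7) for each feature alone,
$$\frac{2\gamma}{\kappa_k}\le\sum_i\Big(\min_{A_i^+}f_i-\max_{A_i^-}f_i\Big)\le\sum_i\alpha_i\frac{2\gamma_i}{\kappa_{k_i}}.$$
For $i\ge2$ we have $\gamma_i/\kappa_{k_i}<\gamma/\kappa_k$. Therefore $\alpha_i=0$. ∎

#### A.2.1 Proof of Proposition 5.1

A max-margin classifier puts no weight on coordinates that are identically zero, since deleting that weight would lower its cost. By Theorem 4.5 and induction, model $t$ uses only feature $t$, and the next projection removes exactly that coordinate.

We now locate the sign changes of a max-margin classifier $f$ on a single $k$-slab feature, with $k\ge3$. Equality in (7) has two consequences. First, $yf=M$ at both ends of every gap. Second, almost every neuron has $|\Lambda_\sigma|=2\gamma$.

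If a neuron's kink lies inside a gap other than the first or last, then two nonzero terms of $\Lambda_\sigma$ have opposite signs. If its kink lies outside $[c_1+\gamma,\,c_{k-1}-\gamma]$, then $|\Delta_1-\Delta_{k-1}|<2\gamma$. In both cases $|\Lambda_\sigma|<2\gamma$. So almost all kinks lie in the interior slabs.

It follows that $f$ is affine on each gap, on $(-\infty,c_1+\gamma]$, and on $[c_{k-1}-\gamma,\infty)$. Hence it changes sign exactly at the gap midpoints.

Model $t$ can therefore err only if coordinate $t$ moves by at least $\gamma$. Making at least $T/2$ models err requires a perturbation of norm at least $\gamma\sqrt{T/2}$. The same argument shows that all max-margin classifiers for the original data have the same sign everywhere, which gives the comparison in Section 5. ∎

### A.3 Deeper networks

Write $V=[V_2,\dots,V_d]$, and let $M\ge m'>0$ be the maximum margin. Multiplying the first layer matrix and all biases by a positive number multiplies the output by that number.

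**Lemma A.5.** Suppose that for each $i\ge2$ there are two affine maps $x\mapsto\pm B_ix+c_i^\pm$, with $\|B_i\|_{\mathrm{op}}<1$, that both send $A_1^y$ into $A_i^y$ for each label $y$. Then every maximizer has $V=0$.

*Proof.* Choose independent uniform signs $\sigma_i$ and substitute $x_i=\sigma_iB_ix_1+c_i^{\sigma_i}$ into the network. This gives a network on feature 1 with margin at least $M$. Its first layer matrix is $U_\sigma=U+\sum_i\sigma_iV_iB_i$. If $V\ne0$, then
$$\mathbb E\|U_\sigma\|_F^2=\|U\|_F^2+\sum_i\|V_iB_i\|_F^2<1 .$$
So some $U_\sigma$ has norm less than $1$. Rescaling that network gives an admissible network with margin above $M$, a contradiction. ∎

*Proof of Theorem 4.6.* The $\tau$-wave is invariant under reflection and under translation by even integers. Hence any run of $k$ of its intervals, and also its mirror image, can be translated into any longer run with labels preserved.

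**(a)** This observation gives the maps of Lemma A.5, with
$$B_i=\frac{k-1+\tau}{k_i-1+\tau}<1 .$$

**(b)** Let $x^{(1)},\dots,x^{(n)}$ be the points of feature 1. For $u$ outside a countable union of hyperplanes, the numbers $\langle u,x^{(j)}\rangle$ are linearly independent over $\mathbb Q$. Kronecker's theorem then says that the vectors $(t\langle u,x^{(j)}\rangle)_j$, for $t\in\mathbb R$, are dense in $(\mathbb R/2\mathbb Z)^n$. This is the classical argument that sinusoids shatter finite sets.

Choose $t$ so that each $t\langle u,x^{(j)}\rangle$ lies in an interval of the wave carrying the label of $x^{(j)}$. These finitely many values lie in a run of $k$ intervals, for some $k$. For $k_i>k_0:=\max\{k,\,1+\|tu\|\}$, Lemma A.5 applies with $B_i=tu^\top/(k_i-1+\tau)$.

**(c)** Apply Lemma A.4 to optimal witnesses, with $r=1$ and $\delta=2\varepsilon$. This couples $X_i^+$ and $X_i^-$ so that their difference has mean zero and second moment at most $8\varepsilon$. Taking the couplings independently over $i$ gives
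$$\mathbb E\|V(X^+-X^-)\|^2\le8\varepsilon\|V\|_F^2 .$$
Fix a realization $(z^+,z^-)$ in the supports with $\|V(z^+-z^-)\|\le\sqrt{8\varepsilon}\,\|V\|_F$.

The output is a $1$-Lipschitz function of the first layer preactivations. So $f(x_1,z^-)$ is at most $-M$ on $A_1^-$, and at least $M-\sqrt{8\varepsilon}\,\|V\|_F$ on $A_1^+$. Absorb $Vz^-$ into the first bias and shift the output bias. This gives a network on feature 1 with first layer matrix $U$ and margin at least $M-\sqrt{2\varepsilon}\,\|V\|_F$. Therefore
$$m'-\sqrt{2\varepsilon}\,\|V\|_F\le m'\|U\|_F\le m'\Big(1-\tfrac12\|V\|_F^2\Big),$$
which yields $\|V\|_F^2\le8\varepsilon/m'^2$. ∎
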